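\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\alarm}{\mathsf{alarm}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\walk}{\mathsf{walk}}
\newcommand{\near}{\mathsf{near}}
\title{How Much Can Go Unobserved:\\ The Cost of Obstruction Rank in Horn Abduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A reasoner that loses a few observations may be left with no explanation valid in all the contexts it must consider. Yang's observation contracts record such failures through minimal obstructions, whose largest size $r$ is the obstruction rank. We ask what rank costs when $q$ candidate explanations are tabulated over $n$ Boolean sources. An auditor is a definite Horn theory, possibly cyclic, that reads which candidates fail in which contexts and detects whether hiding at most $d$ sources can destroy sufficiency. For fixed $q\ge r$ and worst-case $d$, smallest auditors have size $2^n$ at ranks two and three, at least $2.57^n$ at rank four, and $(3-\Theta(\sqrt r/2^r))^n$ in general, up to polynomial factors. These bounds are unconditional and determine the distance of the base from three within a factor $2+o(1)$ as $r$ grows. Outside the auditor model, we compile the entire contract deterministically in time $(3-2^{-r-1})^nq^{O(r\log q)}n^{O(1)}$. Under the Strong Exponential Time Hypothesis, no base below three works for all ranks. Under its $\forall\exists$ variant, the same holds for observation selection.
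\end{abstract}

\section{Introduction}

Under partial observation, an abductive reasoner has to commit to one explanation for all contexts that produce the same report. Yang~\cite{yang} shows that commitment fails exactly when the unobserved variables contain the span of an obstruction, a set of contexts without a common explanation. The minimal spans form the observation contract. If minimal obstructions have at most $r$ members, Yang compiles the contract from a table by examining sets of at most $r$ contexts. On a full table over $n$ sources this takes about $2^{rn}$ steps. The standard dynamic program over subcubes takes about $3^n$ steps at every rank, whereas the table has only $2^n$ entries per explanation.

Consider the contexts $000,011,101,110$, each ruling out a different one of four explanations. They form an obstruction spanning three variables, but a tree connecting them in the cube needs five edges. Three contexts never behave this way: their distances to their coordinatewise majority add up to the size of their span. Propagating distances through the cube therefore finds a smallest span at rank three and fails at rank four. The cause is that the three variables split the four contexts in mutually crossing ways.

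We ask how far contract computation can be improved at each rank. Our main result concerns a basic query: can the loss of at most $d$ sources make commitment impossible? We measure the size of a definite Horn theory that answers this query by forward chaining from the table's exclusion facts. Such \emph{auditors} include monotone circuits, the subcube program, and the search through sets of contexts. Put
\begin{equation}
K_r=\binom{r-1}{\lceil r/2\rceil}=\Theta(2^r/\sqrt r).
\label{eq:K}
\end{equation}
For rank $r\ge4$ and any fixed number $q\ge r$ of candidate explanations, the optimal exponential base of auditor size lies between
\[
3-\frac{2\ln2}{K_r}\qquad\text{and}\qquad 3-\frac{\ln2-o(1)}{K_r},
\]
where $o(1)$ refers to growing $r$ (Theorem~\ref{thm:main}). Thus $3^n$ can be beaten at every rank, but the possible saving is exponentially small in the rank. Size nearly linear in the table is possible at rank three and impossible at rank four.

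Both bounds come from the ways in which variables split an obstruction. The lower bound uses $K_r$ pairwise crossing splits. The upper bound orders the contexts so that roughly a $1/K_r$ fraction of the spanned variables change value only once. Each such variable can be handled in two ways, which lets the auditor skip most subcubes.

The same saving mechanism compiles the whole contract with base at most $3-2^{-r-1}$ and an overhead quasipolynomial in $q$ (Theorem~\ref{thm:compile}). For unrestricted algorithms, the base must still tend to three under the Strong Exponential Time Hypothesis (SETH). For budgeted observation selection it must do so under $\forall\exists$-SETH (Theorem~\ref{thm:seth}).

\section{Background and Related Work}

Obstructions, rank, and contracts are due to Yang~\cite{yang}, who bounds rank by slot size and proves that selection from tables is NP-complete already at rank two. That classification does not distinguish among ranks. Rank two includes the discernibility setting of rough sets~\cite{skowron}. Recent work on inputs that preserve an optimal-action set~\cite{simas} or determine a verdict~\cite{besanson} also has pairs as witnesses. Fine-grained results for abduction~\cite{lms} concern the existence of an explanation without an observation constraint. Dynamic programming over all $3^n$ subcubes is a standard tool for truth tables~\cite{aaronson}. We know of no earlier base below three for contracts of every fixed rank, and of no earlier lower bound with base above two for these tables.

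Our unconditional bound uses the approximation method of Razborov~\cite{razborov} and Alon and Boppana~\cite{ab}. That method is known to extend to circuits with loops~\cite{nm}. Our negative tables come from Tseitin's parity contradiction~\cite{tseitin}, in a form used against local consistency~\cite{abd}. Lifting theorems also turn local consistency into monotone lower bounds~\cite{ggks,drv}. Our positive tables use balanced subcubes, familiar from counting prime implicants~\cite{cm}, and the pairwise independent set families of Kleitman and Spencer~\cite{ks}. The new step is a construction that combines these tools while needing only $r$ explanations to come within $O(1/K_r)$ of base three.

The algorithms exploit many representations of one solution, an idea of Howgrave-Graham and Joux~\cite{hj}. We derandomize by greedy covering in blocks, in the manner of~\cite{fgls}. The ordering argument is Lubell's~\cite{lubell}. Expanding disjointness in a lattice by its M\"obius function is classical~\cite{ls}; we bound the length of this expansion through the obstruction rank.

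\section{Tables and Horn Auditors}

\subsection{Obstructions and contracts}

We recall the notions of~\cite{yang}. Let $X$ be a set of $n$ Boolean source variables. Each possible context $c\in\{0,1\}^X$ has a family of explanations: the hypothesis sets that are consistent with a Horn theory at $c$ and derive its manifestation. We number $q\ge2$ candidate explanations, including all that are valid somewhere, and call them \emph{labels}.

\begin{definition}[Table]
A table is a tuple $(B_1,\ldots,B_q)$ of subsets of $\{0,1\}^X$, where $B_i$ consists of the possible contexts at which label $i$ is invalid. We write $\mathcal E_c=\{i:c\notin B_i\}$.
\end{definition}

An impossible context lies in no $B_i$ and imposes no requirement. Every table arises from an acyclic Horn instance with one choice slot~\cite[Lemma~4]{yang}.

A scheme $O\subseteq X$ partitions the cube into \emph{cells} of contexts that agree on $O$. It is \emph{sufficient} if the families $\mathcal E_c$ have a common label in each cell. An \emph{obstruction} is a set $D$ of contexts meeting every $B_i$, and $\spn(D)$ is the set of variables that are not constant on $D$. Hence $O$ is insufficient exactly when $X\setminus O$ contains the span of an obstruction~\cite[Theorem~1]{yang}. The inclusion-minimal spans are the edges of the \emph{contract}. The \emph{rank} is the largest size of an inclusion-minimal obstruction, or zero if there is none. It is at most $q$.

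A table is \emph{$d$-fragile} if some obstruction spans at most $d$ variables. Equivalently, some scheme omitting at most $d$ sources is insufficient. \textbf{Fragility} decides this property, \textbf{Compilation} lists the contract, and \textbf{Observation Selection} asks for a sufficient scheme within a given cardinality budget.

\subsection{Auditor size}

\begin{definition}[Auditor]
An auditor for $(n,q,r,d)$ is a propositional definite Horn theory over input atoms $\ex(c,i)$, an atom $\alarm$, and arbitrary further atoms. For every table of rank at most $r$, it must derive $\alarm$ from the facts $\{\ex(c,i):c\in B_i\}$ exactly when the table is $d$-fragile. Its size is its number of atom occurrences. Let $s_{q,r}(n)$ be the maximum over $d$ of the least auditor size.
\end{definition}

An auditor may be cyclic and need not be efficiently constructible. A monotone circuit gives an acyclic auditor of proportional size: a binary AND gate is one rule, and a binary OR gate is two.

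Logarithms written $\log$ are binary. The notations $O^*$ and $\Omega^*$ suppress polynomial factors in $n$, which may depend on fixed parameters. For $0<\theta\le1/2$, define
\begin{equation}
\gamma=\frac{\theta}{\log(2/\theta)},\qquad b(\theta)=2+2^{\gamma-\theta}.
\label{eq:b}
\end{equation}
Since $\gamma\le\theta/2$, we have $\gamma\log(1/\gamma)\ge\theta$ and $b(\theta)\le3-\theta/4$. As $\theta\to0$, we have $b(\theta)=3-(\ln2-o(1))\theta$.

\begin{theorem}[Cost of obstruction rank]
\label{thm:main}
Fix $q\ge r\ge4$ and put $\theta_r=2/\binom r{\lfloor r/2\rfloor}$. Then
\begin{equation}
s_{q,r}(n)=\Omega^*\!\left(\bigl(3\cdot2^{-2/(3K_r)}\bigr)^n\right)
\qquad\text{and}\qquad
s_{q,r}(n)=O^*\bigl(b(\theta_r)^n\bigr).
\label{eq:main}
\end{equation}
The upper bound is attained by acyclic auditors constructible within the same time bound.
\end{theorem}

The estimates in the introduction follow from $2^{-x}\ge1-x\ln2$ and $\theta_rK_r=2\lfloor r/2\rfloor/r\to1$. At rank four, the two bases are $2.571\ldots$ and $2.867\ldots$. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two bounds. Smaller ranks behave differently.

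\begin{proposition}[Ranks two and three]
\label{prop:small}
For $r\in\{2,3\}$ and fixed $q\ge r$, we have $2^n\le s_{q,r}(n)=O^*(2^n)$.
\end{proposition}

\begin{proof}
Use atoms $\near(z,I,t)$ for contexts $z$, sets $I\subseteq[q]$, and $0\le t\le n$. Derive $\near(z,I,0)$ from the atoms $\ex(z,i)$ with $i\in I$. Derive $\near(z',I,t+1)$ from $\near(z,I,t)$ when $z,z'$ are neighbors in the cube. Derive $\alarm$ from any three atoms $\near(z,I_j,t_j)$ with $I_1\cup I_2\cup I_3=[q]$ and $t_1+t_2+t_3\le d$.

The distances from $z$ to three contexts sum to at least the size of their span, with equality at their majority. A minimal obstruction can be listed as three contexts with repetitions, so the auditor is correct.

For the lower bound, take $d=n$ and distinct contexts $c,c'$. The table with $B_1=\{c\}$ and all other $B_i=\{c'\}$ has rank two and is $d$-fragile. Deleting $\ex(c,1)$ removes every obstruction. Each atom $\ex(c,1)$ must therefore occur in the auditor.
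\end{proof}

\section{Crossing Splits and the Lower Bound}
\label{sec:lower}

We may assume $q=r$. Indeed, excluding every label above $r$ at every context changes no obstruction. Adding these exclusions to the auditor as facts costs $O(2^n)$, which is negligible in Equation~\eqref{eq:main}. Every table now has rank at most $r$.

\subsection{From splits to frames}

Write $K=K_r\ge3$, and let $S_1,\ldots,S_K$ be the subsets of $[r-1]$ of size $\lceil r/2\rceil$. Any two of them intersect, are incomparable, and omit $r$. Thus, for $j\ne k$,
\begin{equation}
S_j\cap S_k,\quad S_j\setminus S_k,\quad S_k\setminus S_j,\quad [r]\setminus(S_j\cup S_k)
\quad\text{are all nonempty.}
\label{eq:cross}
\end{equation}

Assume $n\ge3K$. Put $\beta=\lfloor n/(3K)\rfloor$ and $d=\beta K$, and choose disjoint \emph{tiles} $X_1,\ldots,X_K\subseteq X$ of size $3\beta$.

\begin{definition}[Pieces, rows, and frames]
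A piece is a subset of a tile of size $\beta$ (low) or $2\beta$ (high). Its type records its tile and whether it is low or high. An $i$-row is a set of $K$ pieces, one per tile, whose piece in $X_j$ is low exactly when $i\in S_j$. We identify a row with the context whose ones are the union of its pieces. A frame consists of a low piece $P_j$ and a high piece $Q_j\supset P_j$ in every tile $X_j$.
\end{definition}

There are $2K$ types. A frame has one piece of each type and contains exactly one $i$-row for each label $i$.

\begin{lemma}[Frame criterion]
\label{lem:frame}
Suppose every $B_i$ consists of $i$-rows. The table is $d$-fragile exactly when some frame has its $i$-row in $B_i$ for every $i$.
\end{lemma}

\begin{proof}
The rows of a frame agree outside $\bigcup_j(Q_j\setminus P_j)$, which has size $d$.

Conversely, choose $c_i\in B_i$ spanning at most $d$ variables. Since $\varnothing\ne S_j\ne[r]$, these rows include a low piece $P_j$ and a high piece $Q_j$ in each tile. The two differ in at least $\beta$ variables, with equality only if $P_j\subset Q_j$. The bound $d=\beta K$ forces equality in every tile, and the span in $X_j$ is exactly $Q_j\setminus P_j$. Every piece of a $c_i$ in $X_j$ therefore lies between $P_j$ and $Q_j$. By its size, it is one of them.
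\end{proof}

\subsection{Tables with no small span}

Join two types by an edge when they belong to different tiles. Every type then has degree $w=2K-2$. Distinguish one type. Independently for every piece, choose a random \emph{signature}: an assignment of bits to the $w$ edges at its type. The signature is uniform subject to having odd sum for the distinguished type and even sum for all other types.

A set of pieces with distinct types is \emph{coherent} if any two of its pieces with adjacent types assign the same bit to their common edge. A \emph{fragment} is a set of at most $w$ pieces with distinct types. Rows are fragments because $K\le w$. The \emph{signature table} takes $B_i$ to be the set of coherent $i$-rows.

\begin{lemma}[Local coherence]
\label{lem:coherent}
No signature table is $d$-fragile. Moreover, let $Z\subseteq Y$ be fragments. Conditioned on any coherent signatures for $Z$, the fragment $Y$ is coherent with probability at least $p=2^{-w^2}$.
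\end{lemma}

\begin{proof}
By Equation~\eqref{eq:cross}, any two pieces of a frame from different tiles lie in a common row of that frame. If all its rows were coherent, the frame would be coherent. The sum of its signature bits would count each edge twice and be even, whereas the prescribed parities make it odd. Lemma~\ref{lem:frame} gives the first claim.

For the second, add the pieces of $Y\setminus Z$ one at a time. At most $w-1$ pieces are present before an addition, so coherence prescribes at most $w-1$ bits of the new signature. A remaining bit can correct its parity. Each addition thus preserves coherence with probability at least $2^{-w}$, and there are at most $w$ additions.
\end{proof}

\subsection{Approximating forward chaining}

Fix an auditor for $(n,r,r,d)$. We may assume that its size is at most $3^n$. Replace long bodies by chains of fresh atoms, so that all bodies have at most two atoms. This changes the size by at most a constant factor.

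An \emph{$h$-sunflower} consists of $h\ge2$ distinct sets whose pairwise intersections all equal one set, its \emph{core}. Associate with the atoms $a$ the least families $\mathcal F(a)$ of fragments satisfying these conditions:
\begin{enumerate}
\item Every $i$-row $c$ belongs to $\mathcal F(\ex(c,i))$.
\item A fragment containing a member of $\mathcal F(a)$ belongs to $\mathcal F(a)$.
\item A fragment belonging to the families of all body atoms of a rule belongs to the family of its head. For an empty body, this applies to every fragment.
\item The core of an $h$-sunflower in $\mathcal F(a)$ belongs to $\mathcal F(a)$.
\end{enumerate}
The families are obtained from empty families by finitely many insertions, even when the auditor is cyclic. They do not depend on the signatures.

\begin{lemma}[No fragment raises the alarm]
\label{lem:empty}
For a suitable $h=O(n)$, the family $\mathcal F(\alarm)$ is empty.
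\end{lemma}

\begin{proof}
Fix a sequence of insertions producing the families, with one justification for each insertion. There are $2^{O(n)}$ atoms and at most $(2^n+1)^w$ fragments. The number of insertions is therefore at most some $M=2^{O(n)}$ independent of $h$.

Call an insertion by condition~4 \emph{faulty} if the core is coherent but no member of its sunflower is. Outside the core, the members use disjoint sets of pieces. Their coherence events are therefore independent given the signatures of the core. By Lemma~\ref{lem:coherent}, a fault has probability at most $(1-p)^h$. Choose $h=O(n)$ with $M(1-p)^h<p$.

Suppose $Y\in\mathcal F(\alarm)$. Lemma~\ref{lem:coherent} with $Z=\varnothing$ shows that $Y$ is coherent with probability at least $p$. Hence some choice of signatures makes $Y$ coherent and no insertion faulty. For this choice, induction on the insertions shows that whenever a coherent fragment enters $\mathcal F(a)$, the auditor derives $a$ from the signature table. Condition~1 gives an input fact. Condition~2 uses that subsets of coherent sets are coherent. Condition~3 applies a rule, and condition~4 uses the absence of faults. The auditor thus derives $\alarm$ from a signature table, contradicting Lemma~\ref{lem:coherent}.
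\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $h$ from Lemma~\ref{lem:empty}. The sunflower lemma~\cite{er} states that more than $t!(h-1)^t$ distinct sets of size $t$ include an $h$-sunflower. Inclusion-minimal members of $\mathcal F(a)$ of equal size include none, by condition~4. Each family therefore has $O(n^w)$ minimal members.

For a frame $\Phi$, let
\[
M_\Phi=\{a:\text{some member of }\mathcal F(a)\text{ is contained in }\Phi\}.
\]
Consider the table in which $B_i$ contains only the $i$-row of $\Phi$. Its facts lie in $M_\Phi$, and they derive $\alarm$ by Lemma~\ref{lem:frame}. But $\alarm\notin M_\Phi$ by Lemma~\ref{lem:empty}. Some rule must therefore have its body in $M_\Phi$ and its head outside.

By condition~3, this rule has two body atoms $a_1,a_2$. Choose minimal members $Y_1\in\mathcal F(a_1)$ and $Y_2\in\mathcal F(a_2)$ contained in $\Phi$. If $|Y_1\cup Y_2|\le w$, conditions~2 and~3 would put the head in $M_\Phi$. Hence $Y_1\cup Y_2$ contains at least $2K-1$ of the $2K$ pieces of $\Phi$. A missing piece is nested with the other piece in its tile and has $\binom{2\beta}\beta\le4^\beta$ possible values. One rule thus accounts for $O(n^{2w}4^\beta)$ frames.

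There are $((3\beta)!/\beta!^3)^K\ge(27^\beta/(3\beta+1)^2)^K=\Omega^*(3^n)$ frames. Since $4^\beta\le2^{2n/(3K)}$, the number of rules is $\Omega^*(3^n2^{-2n/(3K)})$.
\end{proof}

No context is an $i$-row for every $i$. All tables in this proof therefore have an explanation at every context, so the bound persists when full observation is promised to suffice.

\begin{corollary}[Compilation by forward chaining]
Fix $q\ge r\ge4$. Suppose a definite Horn theory has an atom for each scheme and derives it from the exclusion facts exactly when that scheme is insufficient, on all tables of rank at most $r$. Its size obeys the lower bound of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
Deriving $\alarm$ from the atom of each scheme of size at least $n-d$ gives an auditor and adds at most $2^n$ unary rules.
\end{proof}

\section{Sparse Projections and Upper Bounds}
\label{sec:upper}

\subsection{Choosing which variables to project out}

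Projecting out $U\subseteq X$ gives a table indexed by $\{0,1\}^{X\setminus U}$. All these tables together have $3^n$ entries. We retain a sparse family of sets $U$ and compute each retained table from a retained parent.

\begin{lemma}[Sparse projections]
\label{lem:sparse}
Fix a rational $0<\theta\le1/2$. In deterministic time $O^*(2^n)$ one can construct a family $\mathcal W\subseteq2^X$ containing $\varnothing$, and a parent $U^-\in\mathcal W$ with $U^-\subsetneq U$ for every nonempty $U\in\mathcal W$, such that:
\begin{enumerate}
\item[(a)] whenever $\Delta\subseteq e\subseteq X$ and $|\Delta|\ge\theta|e|$, some $U\in\mathcal W$ satisfies $e\setminus\Delta\subseteq U\subseteq e$;
\item[(b)] $\sum_{\varnothing\ne U\in\mathcal W}2^{n-|U^-|}=O^*(b(\theta)^n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\gamma$ from Equation~\eqref{eq:b} and give $U$ the weight $\omega(U)=2^{-(1+\theta-\gamma)|U|}$. Then $\sum_{U\subseteq X}\omega(U)=(b(\theta)/2)^n$. Partition $X$ into four blocks of size at most $m=\lceil n/4\rceil$. In a block $Y$, call the following families \emph{tests}:
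\[
\{U:e\setminus\Delta\subseteq U\subseteq e\}\ \text{ for }\Delta\subseteq e\subseteq Y,
\qquad
\{U\subseteq V:|V\setminus U|=\lfloor\gamma|V|\rfloor\}\ \text{ for }V\subseteq Y.
\]
There are at most $2\cdot3^m$ tests. A test of the first kind has $2^{|\Delta|}$ members. With $t=\lfloor\gamma|V|\rfloor$, a test of the second kind has $\binom{|V|}t\ge(1/\gamma)^t\ge\gamma2^{\theta|V|}$ members.

For each $1\le s\le m$, choose subsets of $Y$ that include a member of every test of size at least $2^s$. Assigning $2^{-s}$ to each subset is a fractional solution. With $M$ tests, weighted greedy covering costs at most $1+\ln M$ times any fractional solution~\cite{chvatal}. It therefore gives a choice of weight $O(m)2^{-s}\sum_{U\subseteq Y}\omega(U)$, even if weights are rounded within a factor of two. There are at most $2^m$ greedy rounds, each comparing all subsets with all tests. The time is $O^*(12^m)=O^*(2^n)$.

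Let the grade $\gr(U)$ be the largest $s$ for which $U$ was chosen, or zero if there is none. Every test $\mathcal T$ has a member of grade at least $\lfloor\log|\mathcal T|\rfloor$, and
\[
\sum_{U\subseteq Y}\omega(U)2^{\gr(U)}=O(m^2)\sum_{U\subseteq Y}\omega(U).
\]
For $U\subseteq X$, let $\gr(U)$ be the sum of the grades of its four parts. Multiplying over the blocks gives
\begin{equation}
\sum_{U\subseteq X}\omega(U)2^{\gr(U)}=O^*\bigl((b(\theta)/2)^n\bigr).
\label{eq:grades}
\end{equation}

Put $\kappa=4+4\log(1/\gamma)$ and $\mathcal W=\{U:\gr(U)\ge\theta|U|-\kappa\}$, which contains $\varnothing$. Given $e$ and $\Delta$, apply tests of the first kind blockwise. They yield $U$ between $e\setminus\Delta$ and $e$ with $\gr(U)\ge|\Delta|\ge\theta|U|$. This proves~(a).

Given a nonempty $U\in\mathcal W$, tests of the second kind yield $U'\subseteq U$ with $|U\setminus U'|\le\gamma|U|$ and $\gr(U')\ge\theta|U|-\kappa$. Thus $U'\in\mathcal W$. If $U'\ne U$, put $U^-=U'$. Otherwise each part of $U$ has size below $1/\gamma$, and we put $U^-=\varnothing$. In both cases $|U\setminus U^-|\le\gamma|U|+4/\gamma$, so
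\[
2^{n-|U^-|}\le2^{n+4/\gamma}\omega(U)2^{\theta|U|}\le2^{n+4/\gamma+\kappa}\omega(U)2^{\gr(U)}.
\]
Equation~\eqref{eq:grades} proves~(b). Membership and parents are found by four table lookups for each $U$.
\end{proof}

\subsection{Auditing by walks}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:sparse} with $\theta=\theta_r\le1/3$. For $U\in\mathcal W$ and $z\in\{0,1\}^{X\setminus U}$, the atom $\hit(U,z,i)$ states that some extension of $z$ lies in $B_i$. For $U=\varnothing$ it is the input atom. Otherwise, derive it from each atom $\hit(U^-,z',i)$ with $z'$ extending $z$. This takes $q2^{n-|U^-|}$ rules for $U$.

For $I\subseteq[q]$ and $0\le t\le n$, add the rules
\[
\begin{array}{rcll}
\walk(U,z,\varnothing,0)&\leftarrow,&&\\
\walk(U,z,I\cup\{i\},t)&\leftarrow&\walk(U,z,I,t),\ \hit(U,z,i)&(i\notin I),\\
\walk(U,z',I,t+1)&\leftarrow&\walk(U,z,I,t)&(z'\text{ a neighbor of }z,\ t<n),\\
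\alarm&\leftarrow&\walk(U,z,[q],t)&(|U|+t\le d).
\end{array}
\]
The theory is acyclic. Lemma~\ref{lem:sparse}(b) bounds its size and construction time.

A derivation of $\alarm$ describes a walk of length $t$ that visits the projection of a member of each $B_i$. These members agree outside $U$ and the at most $t$ flipped variables. The table is therefore $d$-fragile.

Conversely, let $D$ be a minimal obstruction with span $e$, where $|e|\le d$ and $|D|\le r$. Order $D$ uniformly at random. If $x\in e$ has value one in $j$ contexts, it changes exactly once along the order with probability $2/\binom{|D|}j\ge\theta_r$. For some order, the set $\Delta$ of variables changing exactly once thus has $|\Delta|\ge\theta_r|e|$. Take $U$ from Lemma~\ref{lem:sparse}(a). Visiting the projections of $D$ in that order takes $|e\setminus U|$ steps and collects all labels. Since $|U|+|e\setminus U|\le d$, the auditor derives $\alarm$.
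\end{proof}

\subsection{Compiling the entire contract}

A walk records the size of a span and forgets its variables. To recover all edges we use convolution, which leaves the auditor model. The number of labels is now part of the input.

Suppose the table has an obstruction and rank at most $r$, where $r\ge2$. Let $\mathcal L$ consist of all intersections of families $\mathcal E_c$, including $[q]$. It is a lattice with least element $\varnothing$. The \emph{closure} of a set of labels is the least member containing it. Define $\mu$ on $\mathcal L$ by $\sum_{G\in\mathcal L,\,G\subseteq F}\mu(G)=\mathbf 1[F=\varnothing]$. For $F,F'\in\mathcal L$, this gives
\begin{equation}
\mathbf 1[F\cap F'=\varnothing]=\sum_{G\in\mathcal L}\mu(G)\,\mathbf 1[G\subseteq F]\,\mathbf 1[G\subseteq F'].
\label{eq:mobius}
\end{equation}

\begin{lemma}[Short disjointness expansion]
\label{lem:mobius}
Every $F\in\mathcal L$ with $\mu(F)\ne0$ is the closure of at most $1+r\ln q$ labels. These $q^{O(r\log q)}$ sets and their coefficients can be listed in time $q^{O(r\log q)}O^*(2^n)$.
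\end{lemma}

\begin{proof}
If some members of $\mathcal L$ have empty intersection, at most $r$ of them do. To see this, expand the members into families $\mathcal E_c$, take a minimal obstruction among those contexts, and keep one member for each of its contexts.

Let $F\ne\varnothing$ and $\mu(F)\ne0$. Any $r$ members $G\subseteq F$ with $|G|>(1-1/r)|F|$ intersect. All such members therefore share a label $i\in F$. Let $A$ be the closure of $\{i\}$. Weisner's theorem states that $\sum_{G:\,G\vee A=F}\mu(G)=0$ for lattice members $\varnothing\ne A\subseteq F$~\cite[Corollary~3.9.3, dualized]{stanley}. Hence some $G\subsetneq F$ has $\mu(G)\ne0$ and $G\vee A=F$. This $G$ omits $i$, so $|G|\le(1-1/r)|F|$. Repeating the step reaches $\varnothing$ within $1+r\ln q$ steps, and the chosen labels have closure $F$.

Compute the closures of all label sets of at most this size, each by one scan of the table. Since $\mu$ vanishes elsewhere, its defining recursion can be evaluated on this list. The coefficients have bit length at most linear in the length of the list.
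\end{proof}

\begin{theorem}[Compilation below base three]
\label{thm:compile}
Fix $r\ge2$. For tables with $q$ labels and rank at most $r$, Compilation and Observation Selection are solvable deterministically in time $q^{O(r\log q)}O^*(\lambda_r^n)$, where $\lambda_2=2$ and
\[
\lambda_r=b\!\left(\frac1{2^{r-1}-1}\right)\le3-2^{-r-1}\qquad(r\ge3).
\]
\end{theorem}

\begin{proof}
One scan handles tables with no obstruction or with an empty $\mathcal E_c$. Otherwise, let $r\ge3$ and apply Lemma~\ref{lem:sparse} with $\theta=1/(2^{r-1}-1)$. For $U\in\mathcal W$, compute from its parent the table
\[
F_U(z)=\bigcap\{\mathcal E_c:c\text{ extends }z\}\in\mathcal L,\qquad z\in\{0,1\}^{X\setminus U}.
\]
For $V\subseteq X\setminus U$, let $z\oplus V$ denote $z$ with the variables of $V$ flipped. Mark $U\cup V$ if $F_U(z)\cap F_U(z\oplus V)=\varnothing$ for some $z$. By Equation~\eqref{eq:mobius}, the number of such $z$ is
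\[
\sum_G\mu(G)\sum_z\mathbf 1[G\subseteq F_U(z)]\,\mathbf 1[G\subseteq F_U(z\oplus V)].
\]
For each $G$, the fast Walsh--Hadamard transform evaluates the inner sum for all $V$ in time $O^*(2^{n-|U|})$. Lemmas~\ref{lem:sparse}(b) and~\ref{lem:mobius} give the claimed total time.

Every marked set contains the span of an obstruction, namely the set of extensions of $z$ and $z\oplus V$. Conversely, let $e$ be the span of a minimal obstruction $D$. Each variable of $e$ splits $D$ into two nonempty parts, and there are at most $2^{r-1}-1$ unordered splits. One split $\{D_1,D_2\}$ is therefore induced by a set $\Delta$ of at least $\theta|e|$ variables. Take $U$ from Lemma~\ref{lem:sparse}(a). Each $D_j$ is constant outside $U$, and their projections differ exactly on $e\setminus U$. Thus $e$ is marked.

The contract consists of the minimal marked sets. Propagating marks to supersets finds these sets, and all insufficient schemes, in time $O^*(2^n)$. For $r=2$ there is only one split, and the same argument works with $\mathcal W=\{\varnothing\}$.
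\end{proof}

The factor involving $q$ is $2^{o(n)}$ whenever $\log q=o(\sqrt n)$. In particular, the theorem covers tabulations of Horn instances of fixed rank with $o(\sqrt n)$ hypothesis atoms at no cost in the base.

\section{Unrestricted Algorithms and Scope}

\subsection{The limiting base}

SETH asserts that no $\delta>0$ permits satisfiability of $k$-CNF formulas on $N$ variables to be decided in time $O(2^{(1-\delta)N})$ for every $k$~\cite{ipz}. The stronger $\forall\exists$-SETH~\cite[Hypothesis~1]{abhs} asserts the same, for each $0<\alpha<1$, about sentences $\forall x\exists y\,\varphi(x,y)$ with $\varphi$ in $k$-CNF and $|x|=\lceil\alpha N\rceil$.

We use the sparsification lemma~\cite{ipz,cip}. For fixed $k$ and $\eta>0$, it rewrites a $k$-CNF formula, in time $2^{\eta N}N^{O(1)}$, as an equivalent disjunction of at most $2^{\eta N}$ $k$-CNF formulas on the same variables. In each disjunct, every variable occurs a number of times bounded in terms of $k$ and $\eta$.

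\begin{theorem}[Conditional limit]
\label{thm:seth}
Let $\varepsilon>0$. Under SETH, there is a constant $q$ such that neither Fragility nor Compilation for $q$-label tables is solvable in time $O((3-\varepsilon)^n)$. Under $\forall\exists$-SETH, the same holds for Observation Selection. Both statements hold for tables with every $\mathcal E_c$ nonempty.
\end{theorem}

\begin{proof}
Assume $\varepsilon<1$. A subcube of a tile of $3\beta$ variables is \emph{balanced} if its word in $\{0,1,*\}^{3\beta}$ uses each symbol $\beta$ times. Put $a=\lfloor\log\binom{3\beta}\beta\rfloor$ and $a'=\lfloor\log\binom{2\beta}\beta\rfloor$. Fix surjections that decode $a$ bits from the star positions and $a'$ bits from the word left after deleting the stars. These two data can be chosen independently. Since $a+a'=3\beta\log3-O(\log\beta)$, we can fix $\beta$ and $\eta>0$ with
\begin{equation}
\left(\frac{3\beta}{a+a'}+\eta\right)\log(3-\varepsilon)<1.
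\label{eq:rate}
\end{equation}
Put $\alpha=a/(a+a')$. None of these constants depends on $k$.

\emph{Construction.} Let $\varphi(x,y)$ be a $k$-CNF formula on $N$ variables with $|x|=\lceil\alpha N\rceil$. Use $T=\lceil N/(a+a')\rceil$ tiles. Assign at most $a$ variables of $x$ to the star bits of each tile, and at most $a'$ variables of $y$ to its other decoded bits. Sparsify $\varphi$. Add a set $J$ of $\lceil\eta N\rceil$ sources whose values name all the disjuncts, with repetitions if necessary. Thus $n=3\beta T+|J|$.

A \emph{pattern} of a disjunct is a product of balanced subcubes, on the tiles holding the variables of one clause, whose decoding falsifies that clause. Each pattern uses at most $k$ tiles, and each tile occurs in boundedly many patterns. Color the patterns of each disjunct greedily so that patterns of equal color use disjoint tiles. A number $m$ of colors independent of $N$ suffices.

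For $j\le m$, let $B_j$ consist of the contexts that lie outside every pattern of color $j$ in the disjunct they name. Let $B_{m+1}$ consist of the contexts with $\beta$ ones in every tile, and $B_{m+2}$ of those with $2\beta$ ones in every tile. The last two sets are disjoint, so every $\mathcal E_c$ is nonempty. The table is constructed in time $O^*(2^n)$.

\emph{Cells.} Call a scheme \emph{regular} if it contains $J$ and hides exactly $\beta$ variables of each tile. A cell of a regular scheme meets both $B_{m+1}$ and $B_{m+2}$ exactly when it is balanced in every tile. Consider such a cell and a pattern of the disjunct it names. On the tiles of the pattern, both are subcubes of the same dimension. The cell therefore has a point outside the pattern exactly when these subcubes differ. For patterns of one color, such points can be chosen independently. Consequently, a cell of a regular scheme is an obstruction exactly when it is balanced in every tile and its decoding satisfies the disjunct it names.

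\emph{Fragility.} An obstruction meets $B_{m+1}$ and $B_{m+2}$, so it spans at least $\beta$ variables in every tile. If it spans at most $\beta T$ variables, it lies in a cell of a regular scheme. Hence the table is $\beta T$-fragile exactly when $\varphi$ is satisfiable. The contract also reveals this answer.

\emph{Selection.} We enforce regularity by Yang's realization and composition constructions~\cite[Theorems~2 and~7]{yang}. Let $B'_1$ contain only the zero context. Let $B'_2$ contain the characteristic vectors of the singletons of $J$ and of the $(\beta+1)$-subsets of each tile. A scheme is sufficient for this table exactly when it contains $J$ and hides at most $\beta$ variables per tile.

Form the table with $2(m+2)$ labels $(i,i')$ and exclusion sets $B_i\cup B'_{i'}$. Its families are products of nonempty families, and a scheme is sufficient exactly when it is sufficient for both factors. Within budget $|J|+2\beta T$, the second factor admits precisely the regular schemes. The hidden variables of a regular scheme decode an assignment $x$, and every $x$ arises. By the description of cells, the scheme is sufficient exactly when no $y$ satisfies $\varphi(x,y)$. Selection therefore succeeds exactly when $\forall x\exists y\,\varphi$ is false.

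Suppose one of the problems had an $O((3-\varepsilon)^n)$ algorithm for every fixed $q$. Equation~\eqref{eq:rate} would give time $O(2^{(1-\delta)N})$ for the corresponding formula problem, with $\delta>0$ independent of $k$. This contradicts the respective hypothesis.
\end{proof}

Since $q$-label tables have rank at most $q$, the bases in Theorem~\ref{thm:compile} cannot stay bounded away from three under these hypotheses. Table~\ref{tab:bases} collects the results.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
Rank bound & Auditor size (unconditional) & Time for Compilation\\
\midrule
$2$ & $2$ & at most $2$\\
$3$ & $2$ & at most $2.87$\\
$4$ & between $2.57$ and $2.87$ & at most $2.93$\\
$r\to\infty$ & $3-\Theta(\sqrt r/2^r)$ & at most $3-2^{-r-1}$; tends to $3$ under SETH\\
\bottomrule
\end{tabular}
\caption{Exponential bases in the number of sources, for a fixed number $q\ge r$ of labels.}
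\label{tab:bases}
\end{table}

\subsection{Interpretation and limits}

The bounds measure cost in the number of sources and are most informative when many contexts are possible. For short context lists, Yang's enumeration can be faster. The unconditional lower bound covers positive inference from exclusion facts and does not constrain algorithms that use negation or cancellation. For those algorithms, Theorem~\ref{thm:seth} gives a conditional limit and no rate of convergence.

For Observation Selection we prove only the conditional lower bound. There is a reason for its stronger hypothesis. At fixed $q$, both answers have certificates checkable in time $O^*(2^n)$: a sufficient scheme, or a minimal obstruction for every scheme within budget. Such certificates are a known barrier to deterministic reductions from SETH~\cite{nseth}.

\section{Conclusion}

For a fixed number of tabulated explanations, obstruction rank controls the exponential cost of auditing by Horn inference. The base is two through rank three, exceeds $2.57$ at rank four, and approaches three at the rate $\Theta(\sqrt r/2^r)$. Sparse projections also bring full compilation and observation selection below base three at every fixed rank. Under SETH and $\forall\exists$-SETH, respectively, that saving must vanish as rank grows. It remains open to close the factor of two between the auditor savings, and to decide whether a whole contract of rank three can be compiled in time $O^*(2^n)$.

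\end{document}
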